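# Polyhedral Embedding of the Hamming Metric and the Limits of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Nominal records with $s$ attributes can be placed on a sphere with less distortion of the Hamming metric than in Euclidean space. We ask how far this gain can be taken in spaces of nonnegative sectional (or Alexandrov) curvature. We replace the sphere by the surface of the polytope cut out by its tangent hyperplanes at the records, and we compute the geodesic distances between the records exactly. For binary attributes the distortion is $(\beta+o(1))\sqrt s$ with $\beta=0.569\ldots$, while no sphere admits less than $0.636\sqrt s$. No nonnegatively curved space admits less than $0.560\sqrt s$. The constant $\beta$ is exactly optimal among embeddings into complete nonnegatively curved manifolds on which exchanges of values act by reflections, and the analogous statement holds for any common number of values per attribute. Consequently, the best Enflo type 2 constant valid for all nonnegatively curved spaces lies between $1.787$ and $1.861$.

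## 1 Introduction

To run the k-means algorithm on nominal data, one first embeds the Hamming metric into a space where centroids make sense. For $s$ binary attributes, Enflo [5] proved that the least Euclidean distortion is $\sqrt s$. Denisiuk and Grabowski [4] observed that the geodesic distance on a sphere gives about $0.725\sqrt s$, and suggested that other geometries might do significantly better.

Without a restriction on the geometry there is nothing to optimize, since a thin tube around the Hamming graph gives distortion close to 1. The Euclidean space, the sphere and the cylinder used in [4] all have nonnegative curvature, and the gain of the sphere comes from its curvature. We therefore ask: *is the round sphere the best nonnegatively curved space for nominal data, and if not, how much more can be gained?*

The order $\sqrt s$ cannot be improved. Ohta [8] proved that nonnegatively curved spaces have Markov type 2, and the constant $M_2$ was later lowered to about $2.1$ [2]. For large $s$ the usual random walk argument gives distortion at least about $0.451\sqrt s/M_2$. Even in spaces where $M_2=1$ [13, 14], this leaves a wide gap to $0.725\sqrt s$. We know of no earlier nonnegatively curved space that improves on the sphere.

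In Sect. 3 we show that the sphere is not the best. We leave the records where they are and pass to the circumscribed polytope, which for binary data is the cross-polytope. The geodesic distance between two records has a closed form (Theorem 2), and the binary constant drops to $0.569\ldots$ (Theorem 3).

In Sect. 4 we prove that, for domains of equal size, the new embedding is optimal up to an additive $O(s^{-1/2})$ among mirror symmetric embeddings into nonnegatively curved manifolds (Theorem 4). Both embeddings of [4] are of this kind.

In Sect. 5 we drop the symmetry. For binary data, no nonnegatively curved space improves on the new constant by more than 1.6 % (Theorem 5). Quotients of compact Lie groups with bi-invariant metrics and Euclidean Wasserstein spaces do not improve on it at all (Theorem 6). Sect. 6 lists the constants.

## 2 Technical Preliminaries

In this section we fix the notation, recall a comparison theorem, and solve a Euclidean problem on shortest loops that is used in Sects. 3 and 4.

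Let $H=A_1\times\dots\times A_s$, where $s\ge2$ and $a_j=|A_j|\ge2$. Let $\delta(x,y)$ be the number of attributes in which $x,y\in H$ differ. The Hamming metric of [4] is $\delta/s$.

**Definition 1** The *distortion* of an injective map $f$ from $H$ to a metric space $(X,d)$ is the least $c$ such that, after a rescaling of $d$,
$$c^{-1}\delta(x,y)\le d(f(x),f(y))\le\delta(x,y)\qquad\text{for all }x,y\in H.\tag{1}$$

**Definition 2** A space is *nonnegatively curved* if it is a complete length space of curvature $\ge0$ in the sense of Alexandrov.

Examples are complete Riemannian manifolds of nonnegative sectional curvature and convex hypersurfaces with their geodesic distance. For manifolds, the next statement is Toponogov's theorem in the tangent space at $o$.

**Theorem 1** ([1, Theorem 4.1], *cf.* [6, 11]) *For any points $o,z_1,\dots,z_n$ of a nonnegatively curved space there are Euclidean vectors $u_1,\dots,u_n$ with $\|u_i\|=d(o,z_i)$ and $\|u_i-u_j\|\ge d(z_i,z_j)$.*

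Our lower bounds use a random pair of records. Choose $x\in H$ uniformly. Obtain $y$ by changing each attribute of $x$, independently with probability $t\in[0,1]$, to a uniformly chosen other value. Put
$$D(t)=\mathbb E\,d^2(f(x),f(y)).$$
This is a polynomial with $D(0)=0$. Its derivative $D'(0)$ is the sum over $j$ of the mean squared distances between images of records differing only in attribute $j$. Under (1) we have
$$D'(0)\le s,\qquad D(t)\ge c^{-2}\,\mathbb E\,\delta^2(x,y)\ge c^{-2}t^2s^2.\tag{2}$$

For a nonzero Euclidean vector $v$, the *bisector* of $v$ is the hyperplane $\{z:\|z\|=\|z-v\|\}$.

**Lemma 1** *Let $v_1,\dots,v_m$ be nonzero vectors with $\varepsilon_{ij}=-\cos\angle(v_i,v_j)\ge0$ for $i\ne j$. Define $L>0$ by*
$$L^2=\sum_{l\ge0}\ \sum_{i_0<\dots<i_l}\|v_{i_0}\|\,\|v_{i_l}\|\prod_{n=1}^{l}2\varepsilon_{i_{n-1}i_n}.\tag{3}$$

*(a) A loop based at $0$ that meets the bisectors of $v_1,\dots,v_m$ in this order has length at least $L$.*

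*(b) There is a loop based at $0$, of length $L$, that meets all these bisectors in some order.*

*Proof* Put $\nu_i=v_i/\|v_i\|$ and $g_i(z)=\|v_i\|-2\langle z,\nu_i\rangle$. The $i$th bisector is $\{g_i=0\}$, and the reflection in it is $\tau_iz=z+g_i(z)\nu_i$. Direct computation gives
$$\|\tau_iz\|^2=\|z\|^2+\|v_i\|g_i(z),\qquad g_j(\tau_iz)=g_j(z)+2\varepsilon_{ij}g_i(z)\quad(j\ne i).\tag{4}$$
Let $w_0=0$, $w_i=\tau_iw_{i-1}$ and $G_i=g_i(w_{i-1})$. By (4),
$$G_j=\|v_j\|+\sum_{i<j}2\varepsilon_{ij}G_i>0,\qquad \|w_m\|^2=\sum_j\|v_j\|G_j.$$
Expanding the recursion gives $\|w_m\|=L$.

(a) For $i=1,\dots,m$ in turn, apply $\tau_i$ to the part of the curve that precedes its $i$th meeting point. The result has the same length and joins $w_m$ to $0$.

(b) Let $F_i$ be the fold that equals $\tau_i$ on $\{g_i\le0\}$ and is the identity elsewhere. It preserves lengths, fixes $0$, and sends $w_i$ to $w_{i-1}$. By (4), it does not increase $g_j$ for $j\ne i$.

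Apply $F_m,\dots,F_1$ in turn to the segment $[0,w_m]$. We obtain a loop of length $L$. Just before $F_i$ is applied, the curve joins $0$ to $w_i$, so it has a point with $g_i=0$. This point is fixed by $F_i$, and the later folds keep $g_i\le0$ there. Since $g_i(0)>0$, the final loop meets the $i$th bisector. ∎

## 3 Polyhedral Embedding of the Hamming Metric

In this section we define the new embedding and compute its distortion. The method is the classical unfolding of a polyhedral surface (see [7] for higher dimensions).

Let $V$ be the Euclidean space of arrays $z=(z_{j,b})$, where $1\le j\le s$ and $b\in A_j$, such that $\sum_bz_{j,b}=0$ for each $j$. Define $\phi:H\to V$ by
$$\phi(x)_{j,b}=\begin{cases}1-1/a_j,&b=x_j,\\-1/a_j,&b\ne x_j.\end{cases}$$
Then $\langle z,\phi(x)\rangle=\sum_jz_{j,x_j}$ for $z\in V$. All the points $\phi(x)$ lie on the sphere of squared radius
$$\sigma=\sum_j(1-1/a_j).$$
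For domains of equal size this is, up to scale, the spherical embedding of [4]. The tangent hyperplanes at these points bound the polytope
$$P=\Big\{z\in V:\ \sum_j\max_bz_{j,b}\le\sigma\Big\}.$$
Let $\Sigma$ be its boundary, with the geodesic distance $d_\Sigma$. It has the same dimension as the sphere and contains every $\phi(x)$. For binary attributes, $P$ is the regular cross-polytope and the records are the centres of its facets.

We will use the following standard fact. The nearest-point projection onto a convex body does not increase lengths, and it sends every point that is not interior to the boundary.

**Theorem 2** *Let $\rho=(2\sigma+1)/(2\sigma-1)$. For all $x,y\in H$,*
$$d_\Sigma^2(\phi(x),\phi(y))=2\sigma\big(\rho^{\,\delta(x,y)}-1\big).\tag{5}$$

*Proof* Let $k=\delta(x,y)\ge1$. Number the attributes and their values so that $x=(1,\dots,1)$, with $y_j=2$ for $j\le k$ and $y_j=1$ otherwise. Let $T$ be the tangent hyperplane at $\phi(x)$, regarded as a Euclidean space with origin $\phi(x)$.

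For $j\le k$, let $r_j$ be the reflection of $V$ that exchanges the coordinates $z_{j,1}$ and $z_{j,2}$. Its mirror is orthogonal to $\alpha_j=e_{j,2}-e_{j,1}$, where the $e_{j,b}$ are the coordinate vectors. Since $\langle\alpha_j,\phi(x)\rangle=-1$, the component of $\alpha_j$ parallel to $T$ is $\alpha_j'=\alpha_j+\phi(x)/\sigma$. Hence
$$\|\alpha_j'\|^2=2-1/\sigma,\qquad\langle\alpha_i',\alpha_j'\rangle=-1/\sigma\quad(i\ne j).$$
The mirror of $r_j$ cuts $T$ in the bisector $\Pi_j$ of $v_j=2\alpha_j'/\|\alpha_j'\|^2$. These vectors satisfy $\|v_j\|^2=4\sigma/(2\sigma-1)$ and $\varepsilon_{ij}=1/(2\sigma-1)=(\rho-1)/2$. For every ordering of them, (3) gives
$$L^2=\frac{4\sigma}{2\sigma-1}\sum_{l\ge0}\binom k{l+1}(\rho-1)^l=2\sigma(\rho^k-1).$$

Take a curve on $\Sigma$ from $\phi(x)$ to $\phi(y)$, and sort each block of coordinates of its points in decreasing order. Sorting is a 1-Lipschitz map. It sends $\Sigma$ into $T$ and both endpoints to $\phi(x)$. For $j\le k$, the largest coordinate of block $j$ changes its position along the curve, so at some moment the two largest coordinates are equal. The sorted loop therefore meets every $\Pi_j$. By Lemma 1(a), the curve has length at least $L$.

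Conversely, by Lemma 1(b) and after renumbering, there is a polygon $\phi(x),z_1,\dots,z_k,\phi(x)$ in $T$ with $z_j\in\Pi_j$ and of length at most $L$. Apply $r_1\cdots r_j$ to the side that starts at $z_j$. Since $r_jz_j=z_j$, we obtain a connected path from $\phi(x)$ to $r_1\cdots r_k\phi(x)=\phi(y)$. Each of its sides lies in a supporting hyperplane of $P$. Its projection onto $P$ is a path on $\Sigma$ of length at most $L$. ∎

Put $\kappa=s/\sigma\in(1,2]$. If all domains have $a$ elements, then $\kappa=a/(a-1)$. Define
$$\beta(\kappa)=\max_{0<t\le1}\ t\sqrt{\frac{\kappa}{e^{\kappa t}-1}}.\tag{6}$$
This function is decreasing, with $\beta(2)=0.5690\ldots$ and $\beta(1)=(e-1)^{-1/2}<0.763$.

**Theorem 3** *For domains of arbitrary sizes, the distortion of $\phi:H\to\Sigma$ equals*
$$\max_{1\le k\le s}k\sqrt{\frac{\rho-1}{\rho^k-1}}\ \le\ \beta(\kappa)\frac{s}{\sqrt{s-1}}.$$

*Proof* By the triangle inequality, the ratio $d_\Sigma/\delta$ is largest at $\delta=1$. So (5) gives the exact value. Next, $\rho-1=\kappa/(s-\kappa/2)\le\kappa/(s-1)$ and $\ln\rho\ge1/\sigma=\kappa/s$. It remains to put $t=k/s$. ∎

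**Corollary 1** *For $s\ge5$ binary attributes, $\phi$ has smaller distortion than every embedding into a product of round spheres and Euclidean spaces.*

*Proof* In such a product, the geodesic distance lies between the chordal distance and $\pi/2$ times it. By Enflo's theorem [5], the distortion is at least $(2/\pi)\sqrt s>0.636\sqrt s$. Finally, $\beta(2)\sqrt{5/4}<2/\pi$. ∎

Continuous-nominal records from $\mathbb R^p\times H$, with the product metric of [4], embed into the cylinder $\mathbb R^p\times\Sigma$ with the same distortion once $\Sigma$ is suitably scaled.

## 4 Mirror Symmetric Embeddings of the Hamming Metric

The names of nominal values carry no information, so it is natural to ask that renaming them should act by isometries. In this section we find the best constant when exchanges of values act by reflections.

**Definition 3** A *reflection* of a complete connected Riemannian manifold $M$ is an isometric involution whose fixed set $W$ (the *mirror*) is a hypersurface, such that $M\setminus W$ has two components (the *sides*) and the involution exchanges them.

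An embedding $f:H\to M$ is *mirror symmetric* if for every $j$ and all distinct $b,b'\in A_j$ there is a reflection $r$ with the following properties:

- $r(f(x))=f(x')$ for all $x$, where $x'$ arises from $x$ by exchanging the values $b$ and $b'$ of attribute $j$;
- all the points $f(x)$ with $x_j=b$ lie on the same side of the mirror.

The surface $\Sigma$ is not smooth, but this makes no difference.

**Lemma 2** *There are mirror symmetric embeddings of $H$ into smooth closed convex hypersurfaces of $V$ whose distortions tend to that of $\phi$.*

*Proof* For large $N$, put
$$P_N=\Big\{z\in V:\sum_{x\in H}e^{N\langle z,\phi(x)\rangle}\le e^{N\sigma}\Big\},\qquad\theta=1-\frac{\ln|H|}{N\sigma}.$$
The body $P_N$ is smooth, convex and invariant under exchanges of values, and $\theta P\subset P_N\subset P$. Let $f(x)$ be the point of $P_N$ nearest to $\phi(x)$. Then $\|f(x)-\phi(x)\|\le(1-\theta)\sqrt\sigma$, and $f$ is mirror symmetric for large $N$.

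Write $d_N$ for the distance between $f(x)$ and $f(y)$ on $\partial P_N$, and $d_\Sigma$ for the distance between $\phi(x)$ and $\phi(y)$ on $\Sigma$. Projection onto $P_N$ gives $d_N\le d_\Sigma$. Now extend a shortest path on $\partial P_N$ by segments to $\phi(x)$ and $\phi(y)$, and project it onto $\theta P$. This gives $\theta d_\Sigma\le d_N+2(1-\theta)\sqrt\sigma$. Let $N\to\infty$. ∎

For the rest of this section $M$ has nonnegative sectional curvature. We write $\log_zz'$ for the initial velocity of any minimal geodesic $[0,1]\to M$ from $z$ to $z'$.

Let $r$ be a reflection with mirror $W$, and let $U$ be one of its sides. Let $h$ be the signed distance to $W$, positive on $U$. For $z\in U$ we have $d(z,rz)=2h(z)$, and $\log_z(rz)$ points along a shortest path to $W$.

The mirror is totally geodesic, and minimal geodesics between points of $U$ stay in $U$. (Otherwise, folding such a geodesic into $\overline U$ would produce a geodesic tangent to $W$.) By the theorem of Cheeger and Gromoll on the distance to the boundary of a convex set [3, Theorem 1.10], $h$ is concave along geodesics in $U$.

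Let $\nu$ be the unit direction of a shortest path from $z\in U$ to $W$. The first variation formula and concavity give, respectively,
$$h(\exp_z\eta w)\le h(z)-\eta\langle\nu,w\rangle+o(\eta)\qquad(w\in T_zM,\ \eta\downarrow0),\tag{7}$$
$$h(z')\le h(z)-\langle\nu,\log_zz'\rangle\qquad(z'\in U).\tag{8}$$

The next lemma transfers loops from the tangent space to $M$. Its proof is a finite version of the gradient exponential map of Perelman and Petrunin [9].

**Lemma 3** *Let $r_1,\dots,r_m$ be reflections of $M$, let $o$ lie on none of their mirrors, and put $v_i=\log_o(r_io)$. Suppose that a loop of length $L$ in $T_oM$, based at $0$, meets the bisectors of all the $v_i$. Then a loop of length at most $L$ in $M$, based at $o$, meets all the mirrors.*

*Proof* After renumbering, there is a polygon $0,\zeta_1,\dots,\zeta_m,0$ of length at most $L$ with $\zeta_i$ on the $i$th bisector. Let $h_i$ be the signed distance to the $i$th mirror, positive at $o$. For $0<\theta\le1$, let $\Lambda(\theta)$ be the least length of a geodesic polygon $o,z_1,\dots,z_m,o$ such that
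$$h_i(z_i)\le(1-\theta)h_i(o)\qquad(i=1,\dots,m).\tag{9}$$
By compactness the minimum is attained, and $\Lambda$ is positive and lower semicontinuous. A polygon satisfying (9) with $\theta=1$ meets all the mirrors, so it suffices to prove $\Lambda(1)\le L$. Taking $z_i=\exp_o\eta\zeta_i$ and using (7), we get
$$\liminf_{\theta\downarrow0}\Lambda(\theta)/\theta\le L.\tag{10}$$

Now fix $\theta<1$ and a minimal polygon. Move each vertex $z$ to $z^\eta=\exp_z(-\eta\log_zo)$, making the same choice of $\log$ for coinciding vertices. The vertex $o$ does not move.

Consider a side of length $\ell>0$ with endpoints $z,z'$. Let $e,e'$ be its unit directions at these endpoints, pointing into the side, and put $w=\log_zo$, $w'=\log_{z'}o$. Toponogov's theorem gives
$$\|w'\|^2\le\|w\|^2+\ell^2-2\ell\langle w,e\rangle,\qquad\|w\|^2\le\|w'\|^2+\ell^2-2\ell\langle w',e'\rangle.$$
Adding these, we get $\langle w,e\rangle+\langle w',e'\rangle\le\ell$. By the first variation formula, the new side has length at most $(1+\eta)\ell+o(\eta)$.

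If equality holds in (9) for $z_i$, then $z_i$ is on the same side of the $i$th mirror as $o$. So (7) and (8) give
$$h_i(z_i^\eta)\le h_i(z_i)-\eta\big(h_i(o)-h_i(z_i)\big)+o(\eta)=\big(1-(1+\eta)\theta\big)h_i(o)+o(\eta).$$
Strict inequalities in (9) survive small changes of $z_i$ and $\theta$. Hence the new polygon satisfies (9) for some $\theta'=(1+\eta+o(\eta))\theta$, and its length is at most $(1+\eta+o(\eta))\Lambda(\theta)$.

Therefore, for each $\epsilon>0$, the function $\Lambda(\theta)/\theta^{1+\epsilon}$ takes a smaller value somewhere to the right of every $\theta<1$. Being lower semicontinuous, it attains its minimum on $[\theta_0,1]$, and it can do so only at $1$. Letting $\epsilon\to0$, we get $\Lambda(1)\le\Lambda(\theta_0)/\theta_0$ for every $\theta_0$. Now apply (10). ∎

**Theorem 4** *Let all domains have $a$ elements, and put $\kappa=a/(a-1)$. The infimum of the distortions of mirror symmetric embeddings of $H$ into complete Riemannian manifolds of nonnegative sectional curvature, of any dimension, lies between*
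$$\beta(\kappa)\sqrt s\qquad\text{and}\qquad\beta(\kappa)\frac s{\sqrt{s-1}}.$$

*Proof* The upper bound follows from Theorem 3 and Lemma 2.

For the lower bound, let $f$ be mirror symmetric and satisfy (1). Fix $x$ and put $o=f(x)$. Let $J$ be the set of the $s(a-1)$ pairs $(j,b)$ with $b\ne x_j$. For $\alpha=(j,b)\in J$, let $r_\alpha$ be the reflection exchanging $x_j$ and $b$. Put $v_\alpha=\log_o(r_\alpha o)$ and $\nu_\alpha=v_\alpha/\|v_\alpha\|$. Note that $\|v_\alpha\|\le1$.

Suppose that $\alpha,\alpha'$ belong to different attributes. Then $o$ and $o'=r_{\alpha'}o$ lie on the same side of the mirror of $r_\alpha$. They are equally far from this mirror, because $r_{\alpha'}$ sends the pair $(o,r_\alpha o)$ to $(o',r_\alpha o')$. By (8), $\langle\nu_\alpha,\nu_{\alpha'}\rangle\le0$.

Suppose that $\alpha\ne\alpha'$ belong to the same attribute. By symmetry, the triangle $o,r_\alpha o,r_{\alpha'}o$ is equilateral. By Toponogov's theorem, $\langle\nu_\alpha,\nu_{\alpha'}\rangle\le1/2$.

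Let $K$ be the $J\times J$ matrix with entries $-\langle\nu_\alpha,\nu_{\alpha'}\rangle$ for different attributes and $0$ for equal attributes. It is symmetric with nonnegative entries, so its norm is an eigenvalue with a nonnegative unit eigenvector $\xi$. Then
$$0\le\Big\|\sum_\alpha\xi_\alpha\nu_\alpha\Big\|^2\le\frac12+\frac12\sum_j\Big(\sum_b\xi_{j,b}\Big)^2-\|K\|\le\frac a2-\|K\|.$$
Hence the sum of the entries of $K^l$ is at most $s(a-1)(a/2)^l$.

A record $y\ne x$ is given by elements $\alpha_1,\dots,\alpha_m\in J$ with distinct attributes, taken in any order. Let $L$ be the number (3) for $v_{\alpha_1},\dots,v_{\alpha_m}$. By Lemmas 1(b) and 3, a loop of length at most $L$ at $o$ meets the $m$ mirrors. Unfold it by the reflections, in the order of meeting, as in the proof of Theorem 2. We get a path from $o$ to $f(y)$, since exchanges in distinct attributes commute on the records. Thus $d(o,f(y))\le L$.

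Now take the random $y$ of Sect. 2, and order its changed attributes uniformly at random. A given sequence of $l+1$ elements of $J$ with distinct attributes occurs as a subsequence with probability $(t/(a-1))^{l+1}/(l+1)!$. Averaging (3), and then averaging over $x$, we obtain
$$D(t)\le\sum_{l\ge0}\frac{2^lt^{l+1}}{(a-1)^{l+1}(l+1)!}\,s(a-1)\Big(\frac a2\Big)^l=s\,\frac{e^{\kappa t}-1}{\kappa}.$$
Together with (2) and (6), this gives $c\ge\beta(\kappa)\sqrt s$. ∎

## 5 Arbitrary Embeddings of the Hamming Metric

In this section no symmetry is assumed. We first treat all nonnegatively curved spaces. Doubling of the step was used by Ohta [8] for Markov type and by Sun and Zhang [12] for metric cotype. In our version the two halves of a step change disjoint sets of attributes, which allows any $t$ up to $1$.

For $\kappa\in(1,2]$ and $0<t\le1$, put
$$Q_\kappa(t)=\prod_{i\ge1}\frac{1-2^{-i}t}{1-(1-\kappa/2)2^{-i}t},\qquad\gamma(\kappa)=\max_{0<t\le1}\sqrt{t\,Q_\kappa(t)}.$$

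**Theorem 5** *Let all domains have $a$ elements, and put $\kappa=a/(a-1)$. Every map of $H$ into a nonnegatively curved space satisfies*
$$D(t)\le\frac{t}{Q_\kappa(t)}\,D'(0)\qquad(0<t\le1).\tag{11}$$
*In particular, every embedding has distortion at least $\gamma(\kappa)\sqrt s$. For binary attributes, $\gamma(2)>0.560$.*

*Proof* Let $0<t\le1/2$. Choose $x$ uniformly. For each $j$ independently, number the values other than $x_j$ by $1,\dots,a-1$ at random. For a set $S$ of attributes and $1\le b\le a-1$, let $x^{S,b}$ arise from $x$ by giving each attribute in $S$ its value number $b$.

With $x$ and the numberings fixed, apply Theorem 1 to $o=f(x)$ and all the points $f(x^{S,b})$. We get vectors $u_{S,b}$. Let $\bar u_S$ be their mean over $b$.

Put each attribute independently into $S$ with probability $t$, into $S'$ with probability $t$, and otherwise into neither. For any fixed $b,b'$, the following pairs have the law of the random pair of Sect. 2:

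- $(x,x^{S,b})$ and $(x,x^{S',b})$, with parameter $t$;
- $(x^{S,b},x^{S,b'})$ for $b\ne b'$, with parameter $t$;
- $(x^{S,b},x^{S',b'})$, with parameter $2t$.

Averaging over $b$ and $b'$, we get
$$D(2t)\le2D(t)-2\,\mathbb E\langle\bar u_S,\bar u_{S'}\rangle,$$
$$\mathbb E\|\bar u_S\|^2=D(t)-\frac1{2(a-1)^2}\sum_{b\ne b'}\mathbb E\|u_{S,b}-u_{S,b'}\|^2\le\frac\kappa2D(t).$$

The transition from $S$ to $S'$ is a reversible Markov operator. It is the $s$th tensor power of a two-state operator with eigenvalues $1$ and $-t/(1-t)\in[-1,0)$. Its least eigenvalue is therefore $-t/(1-t)$, and
$$\mathbb E\langle\bar u_S,\bar u_{S'}\rangle\ge-\frac t{1-t}\,\mathbb E\|\bar u_S\|^2.$$
Combining the three estimates, we obtain
$$D(2t)\le2\,\frac{1-(1-\kappa/2)t}{1-t}\,D(t).$$

For $0<t\le1$, apply this at $t/2,t/4,\dots$ and use $2^nD(2^{-n}t)\to tD'(0)$. This proves (11), and (2) gives the bound on the distortion. Finally, $\tfrac34Q_2(\tfrac34)=0.31379\ldots>0.560^2$. ∎

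For $\kappa=2$, the factor in (11) is $t+t^2+\frac23t^3+\frac8{21}t^4+\cdots$. The corresponding factor for the polytope, as $s\to\infty$, is $\frac12(e^{2t}-1)=t+t^2+\frac23t^3+\frac13t^4+\cdots$. This agreement explains why the gap is small.

For many familiar spaces the gap can be removed. We need an inequality for products taken without replacement, a setting studied for positive matrices by Recht and Ré [10].

**Lemma 4** *Let $\tau_1,\dots,\tau_s$ be orthogonal involutions of a Euclidean space, and put $B_j=1-\tau_j$. Select each $\tau_j$ independently with probability $t$, and let $R_t$ be the product of the selected ones in uniformly random order. Then for every vector $F$ and $0<T\le1$,*
$$\langle F,F-\mathbb ER_TF\rangle\le\frac{e^{2T}-1}2\sum_j\langle F,B_jF\rangle.$$

*Proof* Expanding the product, we have
$$\mathbb ER_tF=\sum_{n\ge0}\frac{(-t)^n}{n!}\sum_{j_1,\dots,j_n\text{ distinct}}B_{j_1}\cdots B_{j_n}F.$$
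For a set $I$ of indices, let $u_I(t)$ be the sum of the terms in which all indices of $I$ occur. Thus $u_\emptyset=\mathbb ER_tF$ and $u_I=O(t^{|I|})$. For $j\notin I$, put $v_{I,j}=u_I-u_{I\cup\{j\}}$. Sorting the terms by their first index gives
$$\dot u_I=-\sum_{j\notin I}B_jv_{I,j}-\sum_{j\in I}B_jv_{I\setminus\{j\},j}.\tag{12}$$

For $0<t<T$, put $\xi=e^{2t}$, $\eta=e^{2(T-t)}$ and $w=(T-t)/t$. Define the decreasing positive weights
$$\omega_0=\frac\eta\xi,\qquad\omega_n=\frac{\eta-1}{\xi-1}\,w^{n-1}\quad(n\ge1),$$
and the function
$$\mathcal L(t)=\langle F,F-u_\emptyset\rangle+\frac{\omega_0}2\|u_\emptyset-F\|^2+\sum_{I\ne\emptyset}\frac{\omega_{|I|}}2\|u_I\|^2.$$
Then $\mathcal L(t)\to0$ as $t\downarrow0$, and $\mathcal L\ge\langle F,F-u_\emptyset\rangle$.

Differentiate $\mathcal L$ using (12), and discard the term with $\dot\omega_0<0$. We group the remaining terms by pairs $(I,j)$ with $j\notin I$. A pair receives the terms containing $B_jv_{I,j}$, together with the fraction $1/(|I|+1)$ of the term $\frac12\dot\omega_{|I|+1}\|u_{I\cup\{j\}}\|^2$.

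For a fixed pair, write $u=u_{I\cup\{j\}}$, $v=v_{I,j}$ and $[z]=\langle z,B_jz\rangle$. Note that $u_I=u+v$ and $0\le[z]\le2\|z\|^2$.

If $n=|I|\ge1$, the contribution of the pair is at most
$$-\omega_n[v]-(\omega_n+\omega_{n+1})\langle u,B_jv\rangle+\frac{\dot\omega_{n+1}}{4(n+1)}[u]\ \le\ \frac{\omega_{n+1}}4\left(\frac{(1+w)^2}w+\frac{\dot\omega_{n+1}}{(n+1)\omega_{n+1}}\right)[u].$$
We have $(1+w)^2/w=T^2/(t(T-t))$. Since $2e^{2z}/(e^{2z}-1)\ge1/z$ for $z>0$, we also have
$$-\frac{\dot\omega_{n+1}}{\omega_{n+1}}=\frac{2\xi}{\xi-1}+\frac{2\eta}{\eta-1}+\frac{nT}{t(T-t)}\ge\frac{(n+1)T}{t(T-t)}.$$
As $T\le1$, this contribution is nonpositive.

If $I=\emptyset$, the contribution is at most
$$\big\langle(1+\omega_0)F-(\omega_0+\omega_1)u,\,B_jv\big\rangle-\omega_0[v]+\frac{\dot\omega_1}4[u]\ \le\ \frac{\big[(1+\omega_0)F-(\omega_0+\omega_1)u\big]}{4\omega_0}+\frac{\dot\omega_1}4[u].$$
Put $Z=2\xi\eta-\xi-\eta>0$ and $u'=u/(\xi-1)$. Then $\omega_0+\omega_1=Z/(\xi(\xi-1))$ and $\dot\omega_1=-2Z/(\xi-1)^2$. So the right-hand side equals
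$$\frac{\big[(\xi+\eta)F-Zu'\big]}{4\xi\eta}-\frac Z2[u'].$$
The form $[\,\cdot\,]$ is convex and $(\xi+\eta)+Z=2\xi\eta$. Hence this expression is at most $\frac12(\xi+\eta)[F]$.

We conclude that $\dot{\mathcal L}\le\frac12(\xi+\eta)\sum_j\langle F,B_jF\rangle$. Integration over $(0,T)$ completes the proof. ∎

**Theorem 6** *Let the attributes be binary, and let $X$ be one of the following:*

*(i) a quotient of a Euclidean space by a finite group of isometries;*

*(ii) a quotient of a connected compact Lie group with a bi-invariant metric by an isometric action of a compact Lie group;*

*(iii) the 2-Wasserstein space over a Euclidean space.*

*Then every map $f:H\to X$ satisfies $D(t)\le\frac12(e^{2t}-1)D'(0)$ for $0<t\le1$. In particular, every embedding has distortion at least $\beta(2)\sqrt s$.*

*Proof* By Zolotov's theorem [14, Theorem 1], finite subsets of the spaces (ii) and (iii) embed into spaces (i) with distortion arbitrarily close to 1. A finite group of isometries has a fixed point, so we may take $X=\mathbb R^N/\Gamma$ with $\Gamma\subset O(N)$ finite.

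We lift the edges, following the idea of [13]. Choose a lift $F:H\to\mathbb R^N$ of $f$, and let $x^j$ denote $x$ with attribute $j$ changed. Choose $g_{x,j}\in\Gamma$ such that
$$\|F(x)-g_{x,j}F(x^j)\|=d(f(x),f(x^j)),\qquad g_{x^j,j}=g_{x,j}^{-1}.$$
The operators $(\tau_jG)(x)=g_{x,j}G(x^j)$ are orthogonal involutions of $L_2(H;\mathbb R^N)$, with the uniform probability measure on $H$. We have
$$D'(0)=\sum_j\|F-\tau_jF\|^2=2\sum_j\langle F,B_jF\rangle.$$
The vector $(R_tF)(x)$ is a lift of $f(y)$, where $y$ arises from $x$ by changing the selected attributes. Hence
$$D(t)\le\mathbb E\|F-R_tF\|^2=2\langle F,F-\mathbb ER_tF\rangle.$$
Now apply Lemma 4 and (2). ∎

Class (ii) contains round spheres, flat tori, the standard projective spaces and Grassmannians, and their products.

The *Enflo type 2 constant* of a space is the least $C$ such that $D(1)\le C^2D'(0)$ for all maps of binary cubes into it. It is finite for nonnegatively curved spaces [8]. For round spheres it is at most $\pi/2$, by comparison with the chordal distance.

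**Corollary 2** *The supremum $C_*$ of the Enflo type 2 constants of nonnegatively curved spaces satisfies*
$$1.787<\sqrt{\frac{e^2-1}2}\le C_*\le\prod_{i\ge1}(1-2^{-i})^{-1/2}<1.861.$$

*Proof* The upper bound is (11) at $t=1$. For the binary embedding $\phi$ we have $\rho=(s+1)/(s-1)$, and (5) gives
$$\frac{D(1)}{D'(0)}=\frac{\rho^s-1}{s(\rho-1)}\longrightarrow\frac{e^2-1}2\qquad(s\to\infty).$$
This is the lower bound. ∎

## 6 Numerical Results

Table 1 compares the constants for domains of a common size $a$. All entries are evaluations of formulas.

In the spherical embedding of [4], records with $\delta=k$ are at distance $\arccos(1-\kappa k/s)$. Its distortion divided by $\sqrt s$ therefore tends to
$$\frac{\sqrt{2\kappa}}{\min_{0<t\le1}t^{-1}\arccos(1-\kappa t)}.$$
For the polytope the limit is $\beta(\kappa)$, by Theorems 3 and 4 and Lemma 2.

**Table 1** Distortion divided by $\sqrt s$, as $s\to\infty$

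| $a$ | Euclidean | Spherical [4] | Polyhedral, $\beta(\kappa)$ | Lower bound for all nonnegatively curved spaces, $\gamma(\kappa)$ |
|---|---|---|---|---|
| 2 | 1 | 0.725 | 0.569 | 0.560 |
| 3 | 1 | 0.827 | 0.656 | 0.620 |
| 4 | 1 | 0.855 | 0.691 | 0.645 |
| $\to\infty$ | 1 | 0.900 | 0.763 | 0.707 |

## 7 Conclusions and Final Remarks

The round sphere is not the best nonnegatively curved space for binary nominal data. The circumscribed polytope lowers the constant of [4] by about 21 % in the same dimension, and less than 1.6 % remains to be gained by any other such space. For domains of any common size, its constant is exactly optimal among mirror symmetric embeddings into nonnegatively curved manifolds.

We have not determined the exact constant for arbitrary nonnegatively curved spaces. We have shown only that it lies between $\gamma(\kappa)$ and $\beta(\kappa)$. Theorems 4 and 6 suggest the following question: does every map of a binary cube into a nonnegatively curved space satisfy $D(t)\le\frac12(e^{2t}-1)D'(0)$? A positive answer would make the cross-polytope asymptotically optimal without restriction, and would give $C_*=\sqrt{(e^2-1)/2}$.

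Our results concern distortion only. Formula (5) gives the distances between records, but a k-means algorithm on $\mathbb R^p\times\Sigma$ also needs a method for computing centroids. Such a method, and its effect on the quality of clusters, remain to be studied.

## References

1. Alexander, S., Kapovitch, V., Petrunin, A.: Alexandrov meets Kirszbraun. In: Proceedings of the Gökova Geometry-Topology Conference 2010, pp. 88–109. arXiv:1012.5636
2. Andoni, A., Naor, A., Neiman, O.: Snowflake universality of Wasserstein spaces. Ann. Sci. Éc. Norm. Supér. **51**, 657–700 (2018)
3. Cheeger, J., Gromoll, D.: On the structure of complete manifolds of nonnegative curvature. Ann. Math. **96**, 413–443 (1972)
4. Denisiuk, A., Grabowski, M.: A variant of the k-means clustering algorithm for continuous-nominal data. In: Proceedings of CORES 2015. Advances in Intelligent Systems and Computing, vol. 403. Springer (2016)
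5. Enflo, P.: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. **8**, 103–105 (1969)
6. Lang, U., Schroeder, V.: Kirszbraun's theorem and metric spaces of bounded curvature. Geom. Funct. Anal. **7**, 535–560 (1997)
7. Miller, E., Pak, I.: Metric combinatorics of convex polyhedra: cut loci and nonoverlapping unfoldings. Discrete Comput. Geom. **39**, 339–388 (2008)
8. Ohta, S.: Markov type of Alexandrov spaces of non-negative curvature. Mathematika **55**, 177–189 (2009)
9. Petrunin, A.: Semiconcave functions in Alexandrov's geometry. Surv. Differ. Geom. **11**, 137–201 (2007)
10. Recht, B., Ré, C.: Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184 (2012)
11. Sturm, K.-T.: Metric spaces of lower bounded curvature. Expo. Math. **17**, 35–47 (1999)
12. Sun, L., Zhang, Y.: The linear scale in metric cotype for Alexandrov spaces of nonnegative curvature. arXiv:2609.08754 (2026)
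13. Zolotov, V.: Markov type constants, flat tori and Wasserstein spaces. arXiv:1610.04886 (2016)
14. Zolotov, V.: Finite flat spaces. arXiv:1712.08177 (2017)
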